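\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\newcommand{\lpmln}{\ensuremath{\mathrm{LP}^{\mathrm{MLN}}}}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\Body}{\mathit{Body}}
\newcommand{\random}{\mathit{random}}

\title{P-log, \lpmln, and Treewidth: The Price of Default Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
P-log can be translated into \lpmln\ and into programs with weak constraints. Without aggregates, inference in these two languages is fixed-parameter tractable in treewidth. This paper determines how much of that tractability reaches P-log. We consider ground programs of size $n$ and treewidth $k$ in which the probabilities assigned to an attribute never add up to more than~$1$. We show that marginal probabilities can be approximated with any relative error, and possible worlds can be sampled exactly, in fixed-parameter time. MAP inference is harder: it is NP-hard at treewidth~$3$, and W[1]-hard to approximate within $2^{n^{1-\delta}}$ for every fixed $\delta>0$. For tight programs, approximate marginals take time $2^{O(k\log k)}n^{O(1)}$, while exact marginals and approximate MAP take time $n^{O(k)}$. Under the Exponential Time Hypothesis, these exponents are optimal up to constant factors. We also determine the treewidth that a translation into \lpmln\ needs when source and target are tight and $n$ is at least a fixed power of $k$. In the worst case it is $\Theta(k\log n)$ for exact translations, and $\Theta(k\log\log n)$ if probabilities may change by a constant factor. These lower bounds are unconditional and allow any number of auxiliary atoms.
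\end{abstract}

\section{Introduction}

P-log \citep{baral09} extends answer set programs with random attributes. The programmer need not give a probability for every value of an attribute, because whatever probability is left over is divided equally among the remaining possible values. Both the leftover and the number of remaining values may differ from one possible world to another.

\citet{lee17} showed that these dynamic default probabilities can be expressed in \lpmln\ \citep{lee16}, and that the most probable stable models of an \lpmln\ program can be computed with weak constraints. The system {\sc plingo} computes P-log in this way \citep{hahn22}. One purpose of such translations is to carry algorithms from one language to another. The basic structural guarantee for the target languages is bounded treewidth: without aggregates, dynamic programming counts and optimizes stable models in time $f(k)\,n^{O(1)}$ \citep{jakl09}, as it does for graphical models \citep{lauritzen88}. The translation of Lee and Yang uses count and sum aggregates, so this guarantee does not transfer. This paper asks whether another translation, or any algorithm at all, can recover it.

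In the first part of the paper, we measure the cost of translating. We call a P-log program {\em subunitary} if the probabilities assigned to an attribute never add up to more than $1$. A consistent tight subunitary program of size $n$ and treewidth $k$ has an exact translation into \lpmln\ of treewidth $O(k\log n)$. It also has a translation of treewidth $O(k\log\log(n/\varepsilon))$ that preserves every probability up to a factor $e^{\varepsilon}$. For tight targets, constant $\varepsilon$, and $n$ at least a fixed power of $k$, both bounds are optimal in the worst case, whatever the size and the weights of the target.

In the second part, we determine the complexity of inference. For tight subunitary programs the results are as follows. The lower bounds in the $\Theta$'s assume the Exponential Time Hypothesis (ETH).
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
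 & exact & within a factor $2$\\ \hline
marginal probability & $n^{\Theta(k)}$ & $2^{\Theta(k\log k)}\,n^{O(1)}$\\
most probable world (MAP) & NP-hard for $k=3$ & $n^{\Theta(k)}$
\end{tabular}
\end{center}
The algorithms extend to subunitary programs that are not tight, with a larger dependence on $k$. In both columns MAP is the harder task. In particular, we can draw an exact sample in fixed-parameter time, but unless FPT${}={}$W[1] we cannot in such time find a world whose probability is within a factor $2^{n^{0.99}}$ of the largest. In \lpmln, scaling up the weights turns a sampler into a MAP algorithm without changing the structure of the program. So P-log has no efficient counterpart of this operation, unless FPT${}={}$W[1].

The closest earlier work is that of \citet{pichler14}, who showed that bounded treewidth does not make programs with cardinality or weight constraints fixed-parameter tractable. There even consistency is hard, which rules out relative approximation. The counts in a subunitary P-log program only rescale probabilities, and this changes both the algorithms and the reductions. \citet{lampis14} obtained approximation schemes for treewidth by rounding counters to polylogarithmically many values, and we use his way of deriving fixed-parameter bounds from $(\log n)^{O(k)}$. Rounding does not work here, since the errors of up to $n$ attributes multiply. We use instead the exponential sums of \citet{beylkin10}. Removing a denominator with a latent variable is familiar from choice models \citep{caron12}. Our unconditional lower bounds follow the communication method of \citet{briquel11} and \citet{mengel19}. Lower bounds of the form $2^{\Omega(k\log k)}$ go back to \citet{lokshtanov18}. \citet{hecher22} proved one for answer set programs, where it is caused by positive cycles. Ours holds for acyclic programs.

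\section{Preliminaries}

All programs in this paper are finite and ground.

\subsection{Review: \lpmln\ and Weak Constraints}

A {\em rule} has the form $A\ar\Body$, $\{A\}\ar\Body$, or $\bot\ar\Body$, where $A$ is an atom and $\Body$ is a set of literals. Thus we do not consider disjunctive heads. A set of rules is {\em tight} if the graph with edges from head atoms to positive body atoms is acyclic.

An \lpmln\ program $\Gamma$ gives each rule a real weight or the infinite weight $\alpha$, in which case the rule is {\em hard}. By $\sm[\Gamma]$ we denote the set of interpretations that are stable models of the rules they satisfy. The distribution $P_\Gamma$ is supported on the members of $\sm[\Gamma]$ that violate the fewest hard rules. On them, $P_\Gamma(I)$ is proportional to $e^{w}$, where $w$ is the total weight of the other rules that $I$ satisfies.

A weak constraint ${:\sim}\ \Body\ [w]$ adds $w$ to the {\em penalty} of every stable model that satisfies $\Body$. We use a single priority level.

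\subsection{Review: P-log}

We follow the version in \citep{lee17}, writing $c$ for an attribute $c(\vec u)$. Atoms have the form $c=v$, and for Boolean $c$ we abbreviate $c={\bf t}$ as $c$. A program $\Pi$ consists of a set ${\bf R}$ of normal rules, random selection rules and pr-atoms
\[
 [r]\ \ \random(c:\{x:p(x)\})\ar\Body,
 \qquad\qquad pr_r(c=v\mid C)=\theta,
\]
observations $\mathit{Obs}(c=v)$ and $\mathit{Obs}(c\ne v)$, and actions $\mathit{Do}(c=v)$. The range $\{x:p(x)\}$ may be omitted. An action amounts to adding the fact $c=v$ and deleting the random selection rules and pr-atoms for $c$, so we assume that there are none. Each $\theta$ is a rational number in $[0,1]$.

A set $W$ of atoms {\em activates} the rules of ${\bf R}$ whose bodies it satisfies. It also activates $c=v\ar\Body$ if it contains $c=v$ and satisfies the body of a random selection rule for $c$. Unfolding the definition by stable models, $W$ is a {\em possible world} iff
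\begin{itemize}
\item[(W1)] $W$ satisfies ${\bf R}$ and the observations, and gives each attribute at most one value;
\item[(W2)] whenever $W$ satisfies the body of a random selection rule for $c$, it contains $c=v$ and $p(v)$ for some $v$;
\item[(W3)] no proper subset of $W$ is closed under the activated rules with their negative literals deleted.
\end{itemize}
A value $v$ of $c$ is {\em possible} in $W$ due to $r$ if $W$ satisfies $\Body$ and $p(v)$. The pr-atom above is {\em applied} if in addition $W$ satisfies $C$. As usual, we assume that in each possible world at most one random selection rule for $c$ has a true body, and at most one pr-atom for $c=v$ is applied. Let
\begin{align*}
 A_c(W)&=\text{the sum of $\theta$ over the applied pr-atoms for $c$},\\
 m_c(W)&=\text{the number of possible values of $c$ minus the number of applied pr-atoms for $c$}.
\end{align*}
The unnormalized probability $\hat\mu(W)$ has one factor for each $c=v$ in $W$ with $v$ possible. The factor is $\theta$ if a pr-atom for $c=v$ with probability $\theta$ is applied. Otherwise it is the {\em default probability}
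\begin{equation}\label{default}
 \frac{\max(1-A_c(W),\,0)}{m_c(W)} .
\end{equation}
We put $\delta_c(W)=1$ if $c$ contributes the factor \eqref{default}, and $\delta_c(W)=0$ otherwise. The program is {\em consistent} if $\hat\mu$ is not identically zero, and then $\mu$ is $\hat\mu$ normalized. A {\em query} is a conjunction of literals. {\em MAP inference} is the task of finding a possible world that maximizes $\mu$.

We call $\Pi$ {\em subunitary} if $A_c(W)\le 1$ for all $c$ and all possible worlds $W$. This is weaker than the unitariness condition of \citet{baral09}. We call $\Pi$ {\em tight} if ${\bf R}$, together with the rules $c=v\ar\Body$ obtained from its random selection rules, is tight. It is {\em acyclic} if its attributes can be ordered so that the bodies, ranges and conditions for each attribute mention only earlier attributes. It is {\em plain} if it is acyclic, has no observations, and the probabilities of the possible values in each random selection always add up to $1$. Plain programs are tight and subunitary, and they satisfy $\hat\mu=\mu$.

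\subsection{Treewidth}

A {\em tree decomposition} of a graph is a tree whose nodes $t$ carry sets $\chi(t)$ of vertices, called {\em bags}. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. The {\em treewidth} is the least possible value of $\max_t|\chi(t)|-1$.

For an \lpmln\ program or a program with weak constraints we use the incidence graph, which joins each rule and weak constraint to its atoms. The graph of a P-log program has the attributes and the atoms as vertices. Two vertices are adjacent if they lie in the {\em scope} of one of the following {\em items}:
\begin{itemize}
\item an atom $c=v$, whose scope consists of $c$ and $c=v$;
\item a rule of ${\bf R}$, whose scope consists of its atoms;
\item a pair $(r,v)$ of a random selection rule for $c$ and a value of $c$, whose scope consists of $c$, $c=v$, $p(v)$, and the atoms of $\Body$;
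\item a pr-atom $pr_r(c=v\mid C)=\theta$, whose scope is that of $(r,v)$ together with the atoms of $C$.
\end{itemize}
Thus an attribute is joined to its values in the way that a rule is joined to its atoms in an incidence graph. The {\em size} $n\ge4$ of $\Pi$ is its length in bits when all items are listed and probabilities are written as fractions in binary.

\begin{example}
The Monty Hall program for doors $d=1,\dots,N$ is
\[
\begin{array}{ll}
\mathit{CanOpen}(d)={\bf f}\ar \mathit{Selected}=d &\quad \random(\mathit{Prize})\\
\mathit{CanOpen}(d)={\bf f}\ar \mathit{Prize}=d &\quad \random(\mathit{Selected})\\
\mathit{CanOpen}(d)\ar \no \mathit{CanOpen}(d)={\bf f} &\quad \random(\mathit{Open}:\{x:\mathit{CanOpen}(x)\}).
\end{array}
\]
Deleting the three random attributes leaves one component of treewidth $2$ for each door. So the treewidth is at most $5$ for every $N$, although the default probability of $\mathit{Open}$ depends on $N$ atoms.
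\end{example}

Throughout, $s(k)$ stands for $2^{O(k)}$ when $\Pi$ is tight and for $2^{2^{O(k)}}$ in general.

\section{Turning P-log into \lpmln\ of Small Treewidth}\label{sec:translation}

An \lpmln\ program $\Gamma$ whose atoms include those of $\Pi$ is an {\em $\varepsilon$-translation} of $\Pi$ if, for every set $W$ of atoms of $\Pi$,
\[
 e^{-\varepsilon}\mu(W)\ \le \sum_{I\text{ restricts to }W}P_\Gamma(I)\ \le\ e^{\varepsilon}\mu(W).
\]
Here $\mu(W)=0$ if $W$ is not a possible world. A $0$-translation is called {\em exact}.

\subsection{The Translation}

Let $\Pi$ be consistent and subunitary, of size $n$ and treewidth $k$. In time $2^{O(k)}n^{O(1)}$ one can compute a rooted tree decomposition $T$ with bags of size $O(k)$, with $O(n)$ nodes, and with at most two children per node \citep[Chapter~7]{cygan15}. We {\em place} each item at one node whose bag contains its scope. By $T_c$ we denote the subtree of the nodes whose bags contain the attribute $c$.

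We first build a Markov network, that is, a product of nonnegative factors over variables with finite domains.

\medskip\noindent{\bf Possible Worlds:}\ \ The logical part of $\Pi$ is handled by standard dynamic programming.

\begin{lemma}\label{lem:runs}
In time $s(k)\,n^{O(1)}$ one can compute a set of at most $s(k)$ states for each node of $T$, and a compatibility relation for each edge, with the following property. The possible worlds are in 1-1 correspondence with the {\em runs}, that is, the choices of one state per node that are compatible along all edges. The state of $t$ in the run of $W$ determines $W\cap\chi(t)$, and $\delta_c(W)$ for all $c\in\chi(t)$.
\end{lemma}

The network has a variable $y_t$ for the state of each node $t$, and a Boolean variable for each atom. Factors with values $0$ and $1$ require that the states form a run and that the atoms agree with them.

\medskip\noindent{\bf Assigned Probability:}\ \ A pr-atom placed at $t$ gives a factor on $y_t$. It equals $\theta$ if the pr-atom is applied and its atom $c=v$ is true, and $1$ otherwise.

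\medskip\noindent{\bf Denominator for Default Probability:}\ \ We have $m_c(W)=\sum_{t\in T_c}m_{c,t}(y_t)$, where $m_{c,t}$ counts the pairs $(r,v)$ for $c$ placed at $t$ with $v$ possible due to $r$, minus the applied pr-atoms for $c$ placed at $t$. The next lemma lets us avoid computing this sum.

\begin{lemma}[cf.\ \citealp{beylkin10}]\label{lem:exp}
For $0<\eta<1$, one can compute in time polynomial in $\log(n/\eta)$ positive rationals $a_1,x_1,\dots,a_J,x_J$, where $J=O(\log^2(n/\eta))$, such that
\[
 \frac{e^{-\eta}}{m}\ \le\ \sum_{j=1}^J a_jx_j^{\,m}\ \le\ \frac{e^{\eta}}{m}\qquad(m=1,\dots,n).
\]
\end{lemma}

Take $\eta=\varepsilon/(2n)$ and put $a_0=x_0=1$. Each attribute $c$ gets a {\em label} $j_c\in\{0,\dots,J\}$. A factor at the top of $T_c$ requires that $j_c=0$ iff $\delta_c=0$. We add the factors
\begin{equation}\label{den}
 a_{j_c}\qquad\text{and}\qquad x_{j_c}^{\,m_{c,t}(y_t)}\quad(t\in T_c).
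\end{equation}

\medskip\noindent{\bf Numerator for Default Probability:}\ \ The numerator is also a sum over $T_c$, but its terms may be negative, and \lpmln\ has no negative factors. Subunitariness allows us to redistribute the terms.

\begin{lemma}\label{lem:num}
For each attribute $c$, one can compute in time $s(k)\,n^{O(1)}$ nonnegative functions $g_{c,t}$ $(t\in T_c)$, each depending only on the states of $t$ and its parent, such that on the run of every possible world $W$,
\[
 \sum_{t\in T_c}g_{c,t}=1-\delta_c(W)A_c(W).
\]
Their values are integer combinations of $1$ and the probabilities in $\Pi$.
\end{lemma}

We let the network choose one term of this sum. For $t\in T_c$, a {\em pointer} $o_{c,t}$ has the value {\em none}, the value {\em here}, or a child of $t$ in $T_c$. We require that the pointer at the top of $T_c$ differs from {\em none}, and that any other pointer differs from {\em none} iff the pointer of the parent points to it. The admissible assignments correspond to the choices of a single node with the value {\em here}. We add a factor that equals $g_{c,t}$ if $o_{c,t}$ is {\em here}, and $1$ otherwise.

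\medskip
Finally, we encode every variable in binary by atoms. The \lpmln\ program has a hard choice rule $\{A\}$ for every atom $A$. For every factor and every complete set $B$ of literals over its atoms, it has the constraint $\bot\ar B$. The constraint has weight $-\ln\lambda$ if the factor has the value $\lambda>0$ on $B$. It is hard if the value is $0$ or if $B$ is not a valid code. Weights of identical constraints are added.

\begin{thm}\label{thm:upper}
Let $\Pi$ be a consistent subunitary P-log program of size $n$ and treewidth $k$, and let $0<\varepsilon\le1$. In time $s(k)\,(n+\log\frac1\varepsilon)^{O(1)}$ one can compute
\begin{itemize}
\item[(a)] a tight $\varepsilon$-translation of $\Pi$ of treewidth $O(\log s(k)+k\log\log(n/\varepsilon))$;
\item[(b)] a tight exact translation of $\Pi$ of treewidth $O(\log s(k)+k\log n)$.
\end{itemize}
If $\Pi$ is tight, the term $\log s(k)$ can be dropped.
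\end{thm}

Several stable models of these translations may correspond to one possible world. So they preserve marginal probabilities, approximately or exactly, but they need not preserve MAP estimates.

\subsection{Limits of All Translations}

We say that a program with weak constraints {\em represents} $\Pi$ if, for some constant $b$ and every $W$, the least penalty of a stable model that restricts to $W$ is $b-\ln\mu(W)$. If $\mu(W)=0$, this means that there is no such stable model. This is the relationship obtained by composing the two translations of \citet{lee17}, with hard rules kept as ordinary rules.

\begin{thm}\label{thm:lower}
For all $N\ge k\ge200$ there is a plain P-log program $\Pi$ of treewidth at most $2k+2$ and size $n=N^{\Theta(1)}$ with the following property. Let $\Gamma$ be a program with nondisjunctive rules, of any size and with any real weights. Let $w$ be its treewidth, and put $w^*=w$ if $\Gamma$ is tight and $w^*=w\log w$ otherwise.
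\begin{itemize}
\item[(a)] If $\Gamma$ is a $1$-translation of $\Pi$, then $w^*=\Omega(k\log\log n)$.
\item[(b)] If $\Gamma$ is an exact translation of $\Pi$, then $w^*=\Omega(k\log n)$.
\item[(c)] If $\Gamma$ is a program with weak constraints that represents $\Pi$, then $w^*=\Omega(k\log n)$.
\end{itemize}
\end{thm}

In particular, no translation of these kinds takes bounded treewidth to bounded treewidth.

\section{Computing P-log}

Although the treewidth in Theorem~\ref{thm:upper}(a) grows with $n$, it grows slowly enough to give fixed-parameter algorithms.

\begin{thm}\label{thm:alg}
Let $\Pi$ be a consistent subunitary P-log program of size $n$ and treewidth $k$, and let $0<\varepsilon\le1$.
\begin{itemize}
\item[(a)] The probability of a query can be approximated within a factor $e^\varepsilon$ in deterministic time
\[
 s(k)\,\bigl(\log(n/\varepsilon)\bigr)^{O(k)}n^{O(1)}\ \le\ s(k)\,2^{O(k\log k)}(n/\varepsilon)^{O(1)}.
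\]
\item[(b)] A possible world can be sampled exactly from $\mu$ in expected time $s(k)\,2^{O(k\log k)}n^{O(1)}$.
\item[(c)] The probability of a query can be computed exactly in time $s(k)\,n^{O(k)}$.
\item[(d)] A possible world of probability at least $e^{-\varepsilon}\max_W\mu(W)$ can be found in time $s(k)\,(n/\varepsilon)^{O(k)}$.
\end{itemize}
\end{thm}

The next theorem applies to all algorithms, whether or not they use a translation. Hardness for parameterized classes is meant under fixed-parameter Turing reductions, and $f$ is any computable function.

\begin{thm}\label{thm:hard}
The following hold for plain P-log programs of size $n$, with the treewidth $k$ as the parameter.
\begin{itemize}
\item[(a)] Computing the probability of a query exactly is $\#\mathrm{W}[1]$-hard, even without pr-atoms. Under ETH it cannot be done in time $f(k)\,n^{o(k)}$.
\item[(b)] For every fixed $\delta>0$, finding a possible world of probability at least $2^{-n^{1-\delta}}\max_W\mu(W)$ is $\mathrm{W}[1]$-hard. Under ETH it cannot be done in time $f(k)\,n^{o(k)}$.
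\item[(c)] Under ETH, the probability of a query cannot be approximated within a factor $2$ in time $2^{o(k\log k)}n^{O(1)}$.
\item[(d)] Exact MAP inference is NP-hard for treewidth at most $3$.
\end{itemize}
\end{thm}

Parts (a)--(c) use a single attribute as a wire that compares two numbers. Suppose that two parts of a program choose odd numbers $z$ and $z'$, with weights proportional to $z$ and $z'$. Let them add $(z^2-1)/2$ and $(z'^2-1)/2$ values to a range that already has one value. Together with the default probability, the weight is
\begin{equation}\label{kernel}
 K(z,z')=\frac{2zz'}{z^2+z'^2}=1-\frac{(z-z')^2}{z^2+z'^2}.
\end{equation}
This is $1$ if $z=z'$ and smaller otherwise. Maximization notices a small loss once it is repeated often enough, so for MAP a wire distinguishes polynomially many numbers. For approximate summation we use geometrically spaced numbers, and we protect the wires by an error-detecting code.

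The assumption that $\Pi$ is subunitary cannot be removed from Theorem~\ref{thm:alg}(a) and (c) unless P${}={}$NP.

\begin{prop}\label{prop:clip}
For consistent acyclic P-log programs of treewidth at most $3$ that need not be subunitary, it is NP-hard to decide whether a query has positive probability.
\end{prop}

\section{Conclusion}

Default probabilities can be expressed by weights, but doing so increases treewidth. For tight subunitary sources and tight targets, the worst-case increase is a factor $\Theta(\log n)$ for exact translations and $\Theta(\log\log n)$ for translations with constant error. The second factor is small enough to make approximate marginal inference and exact sampling fixed-parameter tractable. Under standard assumptions, exact marginal inference and approximate MAP inference are not. We have not determined the best dependence on $k$ for sources that are not tight, or the best treewidth for targets that are not tight.

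\section*{Appendix}

The appendix proves Lemmas~\ref{lem:runs}--\ref{lem:num}, Theorems~\ref{thm:upper}--\ref{thm:hard}, and Proposition~\ref{prop:clip}, in this order.

\appendix

\section{Proofs of Lemmas \ref{lem:runs}, \ref{lem:exp}, and \ref{lem:num}}

\begin{proof}[Proof of Lemma~\ref{lem:runs}]
Call an item {\em below} $t$ if it is placed at $t$ or at a descendant of $t$. A {\em record} at $t$ has three parts.
\begin{enumerate}
\item Truth values for the atoms in $\chi(t)$, and a bit $\delta_c$ for each attribute $c\in\chi(t)$. Adjacent records must agree on shared vertices, so the records together define a set $W$ of atoms.
\item For each $c\in\chi(t)$, four counts over the items below $t$:
\begin{itemize}
\item $n_1$, the true atoms $c=v$;
\item $n_2$, the random selection rules for $c$ with a true body, each counted at one fixed pair $(r,v)$;
\item $n_3$, the pairs $(r,v)$ such that $c=v$ is true and $v$ is possible due to $r$;
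\item $n_4$, the applied pr-atoms for $c$ whose atom $c=v$ is true.
\end{itemize}
In a possible world all four counts are $0$ or $1$, and we allow no other values.
\item Data for (W3). If $\Pi$ is tight, induction along the positive dependency graph shows that (W3) holds iff every atom of $W$ is the head of an activated rule \citep{fages94}. We store one bit for each atom in $\chi(t)$, which says whether such a rule comes from an item below $t$.

In general we follow \citet{jakl09}. Let $W_t$ be the part of $W$ in the bags of $t$ and its descendants. Consider the sets $Y\subseteq W_t$ that are closed, as in (W3), under the activated rules from the items below $t$. We store the set of all pairs consisting of $Y\cap\chi(t)$ and a bit that says whether $Y\ne W_t$.
\end{enumerate}
Parts 2 and 3 at $t$ are computable from part 1 at $t$ and the records of the children. For the sets $Y$, this holds because different children share only vertices of $\chi(t)$. We require that parts 2 and 3 have these computed values.

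We check each rule of ${\bf R}$ where it is placed, and each observation where its atom is placed. Together with $n_1\le1$, this gives (W1). At the top of $T_c$ we check that $n_2=n_3$, which is (W2), and that $\delta_c=n_3-n_4$. In the tight case we check the bit of each true atom at the highest node containing that atom. In the general case we check at the root that no pair comes from a proper subset. So the admissible choices of records are in 1-1 correspondence with the possible worlds.

A state of $t$ is a tuple of records for $t$ and its children that passes all checks at $t$. The states of a parent and a child are compatible if they contain the same record for the child. There are at most $s(k)$ states.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
It suffices to obtain relative error $O(\eta)$ for small $\eta$. The function $F(u)=m\exp(u-me^u)$ has the Fourier transform $\int F(u)e^{-i\omega u}du=m^{i\omega}\,\Gamma(1-i\omega)$, where $\Gamma$ here is Euler's function, and $|\Gamma(1-i\omega)|^2=\pi\omega/\sinh\pi\omega$. By Poisson summation, for $0<h\le1$ and uniformly in $m$,
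\[
 h\sum_{j\in\mathbb Z}F(jh)=1+O(e^{-1/h}).
\]
Take $h=1/\ln(1/\eta)$. The $j$-th term is $hz_je^{-z_j}$, where $z_j=me^{jh}$. The terms with $e^{jh}<\eta/n$ add up to at most $h\eta/(1-e^{-h})=O(\eta)$. The terms with $e^{jh}>2\ln(1/\eta)$ add up to at most $\eta\sum_jhz_je^{-z_j/2}=O(\eta)$. There remain $O(\log^2(n/\eta))$ terms. They have the form $m\,a_jx_j^m$ with $a_j=he^{jh}$ and $x_j=\exp(-e^{jh})\ge\eta^2$. Rounding $a_j$ and $x_j$ to rationals with relative error $\eta/n$ changes each term by a factor $1+O(\eta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:num}]
Delete the states that occur in no run. Since $T$ is a tree, every compatible assignment of states to a connected set of nodes then extends to a run.

All pr-atoms for $c$ are placed in $T_c$. Hence $1-\delta_cA_c=\sum_{t\in T_c}f_t(y_t)$, where $f_t$ is $-\delta_c$ times the total probability of the applied pr-atoms for $c$ placed at $t$, plus $1$ if $t$ is the top of $T_c$. We shift these costs along the tree, as in min-sum message passing. From the leaves of $T_c$ upward, define
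\[
 M_t(y)=f_t(y)+\sum_{u\in T_c\text{ a child of }t}M'_u(y),\qquad
 M'_u(y)=\min\{M_u(y'):y'\text{ is compatible with }y\}.
\]
If $t$ is not the top and has the parent $t'$, let $g_{c,t}=M_t(y_t)-M'_t(y_{t'})$. This is nonnegative on compatible states, and we set it to $0$ on the others. At the top, let $g_{c,t}=M_t(y_t)$. This is the value of $\sum_uf_u$ on some compatible assignment to $T_c$. That assignment extends to a run, so the value equals $1-\delta_c(W)A_c(W)$ for some possible world $W$. It is nonnegative because $\Pi$ is subunitary. On any run the terms $M'_u$ cancel, so $\sum_tg_{c,t}=\sum_tf_t$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

(a) Fix a possible world $W$, and hence its run. Summing over the pointers of $c$ gives $1-\delta_c(W)A_c(W)$, by Lemma~\ref{lem:num}. Summing the product of the factors \eqref{den} over the label of $c$ gives $1$ if $\delta_c(W)=0$, and $\sum_{j\ge1}a_jx_j^{m_c(W)}$ otherwise. In the second case $1\le m_c(W)\le n$. There are at most $n$ attributes, so by Lemma~\ref{lem:exp} the total weight $\omega(W)$ of $W$ in the network satisfies
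\begin{equation}\label{close}
 e^{-\varepsilon/2}\hat\mu(W)\le\omega(W)\le e^{\varepsilon/2}\hat\mu(W).
\end{equation}
Sets that are not possible worlds have weight $0$. After normalization, the error is at most a factor $e^\varepsilon$.

Because of the choice rules, every interpretation of the resulting program $\Gamma$ is in $\sm[\Gamma]$. Since $\Pi$ is consistent, some interpretation violates no hard rule. Such an interpretation violates exactly one constraint per factor, and violating a constraint of weight $-\ln\lambda$ multiplies its weight by $\lambda$. So $P_\Gamma$ is the distribution of the network. Clearly $\Gamma$ is tight.

Give node $t$ the bag that consists of the states and pointers of $t$ and its children, the labels of the attributes in $\chi(t)$, and the atoms in $\chi(t)$. Each factor lies within a bag, and each variable occupies a subtree. A bag has $O(\log s(k)+k\log J)$ bits. Attaching a new leaf for each rule gives a tree decomposition of the incidence graph with bags larger by one. There are $n^{O(1)}$ factors, each with boundedly many variables, which gives the time bound.

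(b) Use $J=n$, $a_j=1/j$, and $x_j=1$. For $t\in T_c$, add a counter with values in $\{-n,\dots,n\}$. Require it to equal $m_{c,t}(y_t)$ plus the counters of the children of $t$ in $T_c$. If $\delta_c=1$, require $j_c$ to equal the counter at the top. Then $\omega=\hat\mu$. Put the counters of $t$ and its children into the bag of $t$. Each bag now has $O(\log s(k)+k\log n)$ bits. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $S$ be a set of at most $w+1$ vertices of the incidence graph of $\Gamma$. Let the other vertices be divided into sets $V_A$ and $V_B$ with no edge between them. Alice holds the atoms, rules and weak constraints in $V_A\cup S$, and Bob holds those in $V_B$. An interpretation is then a pair $(I_A,I_B)$. A {\em rectangle} is a product of a set of $I_A$'s and a set of $I_B$'s. We may assume $w\ge2$.

\begin{lemma}\label{lem:rect}
The set $\sm[\Gamma]$ can be partitioned into $2^{O(w^*)}$ rectangles such that, within each rectangle, the satisfaction of each rule depends only on the part of the interpretation that its holder has. The same is true of the stable models of a program with weak constraints and the bodies of its weak constraints.
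\end{lemma}

\begin{proof}
We give a deterministic protocol with $O(w^*)$ bits that decides membership. The inputs that produce a given accepting transcript form a rectangle.

Alice sends the values of the atoms in $S$. For each rule or weak constraint in $S$, both players say whether the body literals that they hold are true, and the holder of the head atom, if there is one, sends its value. Now each player knows the truth values of the body and head of everything that player holds, and both know them for $S$. This takes $O(w)$ bits.

An interpretation is in $\sm[\Gamma]$ iff each of its atoms can be derived using the rules whose body and head atom are both true. Call these rules {\em usable}. If $\Gamma$ is tight, it is enough that every true atom is the head of a usable rule. Bob says which atoms of $S$ are heads of his usable rules, and each player then reports the result for his or her own atoms.

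In general the players take turns. In each turn a player derives everything possible and announces the new facts of two kinds: that an atom in $S$ has been derived, and that all of the player's positive body atoms of a rule in $S$ have been derived. A usable rule in $S$ fires once both players have made the second announcement for it. They stop after two consecutive turns without news, and report the result. There are at most $2|S|$ announcements, each of $O(\log w)$ bits.

For ordinary stable models, the players also report whether all their rules are satisfied.
\end{proof}

Let $\rho$ be the number of rectangles. For an \lpmln\ program, the matrix $P_\Gamma(I_A,I_B)$ has rank at most $\rho$. Indeed, on a rectangle the number of violated hard rules is a sum $h_A(I_A)+h_B(I_B)$, and the exponentiated weight is a product of two such functions. So on the rectangle $P_\Gamma$ is either zero, or a product supported where both $h_A$ and $h_B$ are least. Fixing atoms and summing out atoms do not increase the rank.

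\medskip\noindent{\bf The program.}\ \ There are random Boolean attributes $\mathit{Row}$ and $x_{ij\ell}$, for $1\le i,j\le k$ and $1\le\ell\le N$. We call the atoms $x_{ij\ell}$ {\em coins}. For each row $i$ there is an attribute $R_i$ with the values $0$ and all pairs $(j,\ell)$, and there are the rules
\[
 p_i(0),\qquad p_i((j,\ell))\ar x_{ij\ell},\qquad \random(R_i:\{v:p_i(v)\})\ar\mathit{Row}.
\]
Each column $j$ has an attribute defined in the same way, with the body $\no\mathit{Row}$. The program is plain. Deleting these $2k$ attributes and the atom $\mathit{Row}$ leaves a forest, so the treewidth is at most $2k+2$.

Fix the coins so that $d_i$ of them are true in row $i$. Exactly one possible world has these coins, $\mathit{Row}$, and $R_i=0$ for all $i$. Its probability is
\begin{equation}\label{rows}
 2^{-k^2N-1}\prod_{i=1}^k\frac1{1+d_i}.
\end{equation}

\medskip\noindent{\bf The cut.}\ \ A graph of treewidth $w$ with some marked vertices has a separation $(V_A,S,V_B)$ as above in which each of $V_A$ and $V_B$ contains at most two thirds of the marked vertices \citep[Chapter~7]{cygan15}. Mark the coins. If $w+1\ge k^2N/12$, there is nothing to prove. Otherwise each player holds at least a quarter of the coins.

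Call a row or column {\em mixed} if each player holds at least $N$ of its $kN$ coins. If one player holds fewer than $N$, say that it {\em belongs} to the other. Suppose that fewer than $k/8$ rows and fewer than $k/8$ columns are mixed. Counting Alice's coins by rows shows that at least $k/8-1$ rows belong to her. Likewise at least $k/8-1$ columns belong to Bob. These rows and columns share at least $(k/8-1)^2N$ coins, and each player holds fewer than $kN$ of them. This is impossible for $k\ge200$.

By symmetry, assume that $h=\lceil k/8\rceil$ rows are mixed, and number them $1,\dots,h$. For $a,b\in\{0,\dots,N\}^h$, make the first $a_i$ of Alice's coins and the first $b_i$ of Bob's coins in row $i$ true. Make all other coins false, and make $\mathit{Row}$ and all $R_i=0$ true. By \eqref{rows}, the probability of this event is a positive constant times
\[
 H(a,b)=\prod_{i=1}^h\frac{1}{1+a_i+b_i}.
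\]
Since $\log\rho=O(w^*)$ and $\log N=\Theta(\log n)$, it remains to bound $\rho$ from below.

\medskip
(a) Restrict each $a_i$ and $b_i$ to the numbers $(9^\ell-1)/2$ that are at most $N$. There are $q=\Theta(\log N)$ of them, and $q\ge3$. After rescaling rows and columns, $H$ becomes the $h$-th tensor power of the matrix $K(3^\ell,3^{\ell'})$ from \eqref{kernel}. The latter has diagonal $1$ and entries at most $2\cdot3^{-|\ell-\ell'|}$, so the squares in each of its rows add up to at most $2$.

The corresponding rescaled matrix $G$ of probabilities under $\Gamma$ is entrywise within a factor $e$ of this tensor power. Hence $\operatorname{tr}G\ge q^h/e$ and $\|G\|_F^2\le e^2(2q)^h$. The trace is at most the sum of the singular values, so the Cauchy--Schwarz inequality gives
\[
 \rho\ \ge\ \operatorname{rank}G\ \ge\ \frac{(\operatorname{tr}G)^2}{\|G\|_F^2}\ \ge\ e^{-4}(q/2)^h .
\]

(b) The matrix $H$ is a tensor power of a Hilbert matrix, so it is nonsingular. Hence $\rho\ge(N+1)^h$.

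(c) For each $a$, choose a stable model of least penalty for the event $(a,a)$. Suppose that the models for some $a\ne b$ lie in one rectangle. Exchanging Bob's parts gives stable models for $(a,b)$ and $(b,a)$ with the same total penalty. Hence $H(a,b)H(b,a)\ge H(a,a)H(b,b)$. But $(1+a_i+b_i)^2\ge(1+2a_i)(1+2b_i)$, with strict inequality when $a_i\ne b_i$. This contradiction shows that $\rho\ge(N+1)^h$. \qed

\section{Proof of Theorem \ref{thm:alg}}

(a) Run the junction tree algorithm \citep{lauritzen88}, in exact rational arithmetic, on the network and decomposition from the proof of Theorem~\ref{thm:upper}(a). Do this once with the atoms of the query fixed and once without, and divide. Each bag has at most $s(k)J^{O(k)}$ assignments, which gives the first bound. The second follows from $(\ln z)^k\le k!\,z$ for $z\ge1$.

(b) Take $\varepsilon=1$. The tables of the junction tree algorithm let us sample exactly from the network, from the root downward. This yields a world $W$ with probability proportional to $\omega(W)$. Accept it with probability $\hat\mu(W)/(2\omega(W))$, and otherwise repeat. This number is computable in polynomial time, and by \eqref{close} it lies between $0.3$ and $1$. An accepted world has the distribution $\mu$.

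(c) Argue as in (a), using the network from the proof of Theorem~\ref{thm:upper}(b).

(d) For a given run, add up the terms $g_{c,t}$ from the leaves of $T_c$ upward. At each node, round a nonzero partial sum down to a power of $1+\eta$, where $\eta=\varepsilon/(n|T|)$. The terms are nonnegative, so each attribute loses at most a factor $e^{\varepsilon/n}$. Using the rounded sums as numerators defines a weight $\tilde\mu$ with $e^{-\varepsilon}\hat\mu\le\tilde\mu\le\hat\mu$.

By Lemma~\ref{lem:num}, an unrounded nonzero partial sum lies between $2^{-n}$ and $1$. So there are only $(n/\varepsilon)^{O(1)}$ rounded values. We maximize $\tilde\mu$ by dynamic programming. The table at $t$ is indexed by the state of $t$ and, for each $c\in\chi(t)$, by the partial count for $m_c$ and the rounded partial sum. An entry holds the largest product of the factors completed so far. An assigned probability is completed where its pr-atom is placed, and a default probability at the top of $T_c$. Each table has $s(k)(n/\varepsilon)^{O(k)}$ entries, and tracing back gives a world that maximizes $\tilde\mu$. \qed

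\section{Proof of Theorem \ref{thm:hard}}

We use the following published results. Deciding whether a graph with $q$ vertices has a clique of size $\kappa$ is W[1]-hard, and under ETH it cannot be done in time $f(\kappa)q^{o(\kappa)}$ \citep[Chapters~13 and~14]{cygan15}. Counting such cliques is \#W[1]-hard \citep{flum04}. Under ETH, 3-colorability of graphs with $\nu$ vertices cannot be decided in time $2^{o(\nu)}$ \citep{impagliazzo01}.

\medskip\noindent{\bf Wire programs.}\ \ Consider a constraint satisfaction problem with $\kappa\ge3$ variables over $\{0,\dots,q-1\}$ and one constraint for each pair of variables. List the constraints as $C_1,\dots,C_M$. Each $C_i$ is a set of allowed pairs, which we may assume to be nonempty. For each variable, join every two consecutive constraints that mention it by a {\em wire}. There are $L\le\kappa^2$ wires.

A {\em choice} selects a pair $\tau_i\in C_i$ for every $i$. It gives each wire $e$ two values of its variable, $\ell_e$ at the earlier end and $\ell'_e$ at the later end. The wire is {\em broken} if these differ. The solutions are in 1-1 correspondence with the choices that break no wire.

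Given functions $a,b:\{0,\dots,q-1\}\to\{0,1,2,\dots\}$, we build a plain program. For each $i$ it contains $\random(u_i)$, where $u_i$ has the range $C_i$. For each wire $e$ it contains
\[
 \random(c_e:\{x:p_e(x)\})\qquad\text{and the fact}\qquad p_e(0).
\]
Let $C_i$ be the earlier end of $e$. For each $\tau\in C_i$ that gives the variable of $e$ the value $\ell$, the attribute $c_e$ has $a(\ell)$ new values $o$, each with the rule $p_e(o)\ar u_i=\tau$. The later end is treated in the same way, using $b$. Under a given choice, every possible value of $c_e$ therefore has the probability
\[
 \frac1{1+a(\ell_e)+b(\ell'_e)}.
\]
Let $Q$ be the query stating that $c_e=0$ for all $e$.

The treewidth is at most $\kappa+4$. To see this, let $B_i$ consist of $u_i$ and the attributes $c_e$ of the wires that start at or before $C_i$ and end at or after $C_i$. Then $|B_i|\le\kappa+3$, and we arrange these sets in a path. Deleting all $u_i$ and $c_e$ leaves a forest. All deleted neighbors of any one of its trees lie in a single $B_i$. Take a decomposition of that tree with bags of size at most $2$, add $B_i$ to all its bags, and attach it to $B_i$.

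For (b) and (c) we use an injective function $z$ from $\{0,\dots,q-1\}$ to the positive odd numbers, and put $a(\ell)=b(\ell)=(z(\ell)^2-1)/2$. We also add the pr-atoms $pr(u_i=\tau)=w_i(\tau)/Z_i$. Here $w_i(\tau)$ is the product, over the wires with an end at $C_i$, of $z$ applied to the value that $\tau$ gives that wire, and $Z_i=\sum_\tau w_i(\tau)$. This does not change the graph. With $Z=\prod_iZ_i$, every possible world with a given choice has the probability
\begin{equation}\label{wire}
 \frac1Z\prod_eK\bigl(z(\ell_e),z(\ell'_e)\bigr).
\end{equation}

\medskip
(a) Given a graph with $q\ge\kappa$ vertices, let every constraint be its adjacency relation. The number $X$ of solutions is $\kappa!$ times the number of cliques of size $\kappa$. For a prime $\pi>q$, take $a(\ell)=\ell$ and $b(\ell)=\pi-1-\ell$, with no pr-atoms. Then
\[
 \pi^L\,\mu(Q)\prod_i|C_i|=\sum_{\text{choices}}\ \prod_e\frac{\pi}{\pi+\ell_e-\ell'_e}.
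\]
An unbroken wire contributes $1$. A broken wire contributes a fraction with numerator $\pi$ and denominator prime to $\pi$. So the left side is a rational number whose denominator is prime to $\pi$, and it is congruent to $X$ modulo $\pi$. Since $X\le q^\kappa$, its residues modulo the first $\kappa$ primes above $q$ determine it. These primes, and hence the programs, have size $q^{O(1)}$. Both claims follow.

\medskip
(b) We may assume $\delta<1$. Use the same constraints, with $z(\ell)=2\ell+1$. By \eqref{kernel}, a broken wire contributes at most $1-1/(2q^2)$ to \eqref{wire}. Let $n_0=q^{O(1)}$ be the size of the program, and take $D$ copies on disjoint signatures. The treewidth is unchanged, and the size is $n=O(Dn_0\log(Dn_0))$. The largest probability of a world is $Z^{-D}$ if there is a clique, and at most $Z^{-D}e^{-D/(2q^2)}$ otherwise.

Take $D=(qn_0)^{\gamma}$, where the integer $\gamma$ is large enough in terms of $\delta$. Then $e^{D/(2q^2)}>2^{n^{1-\delta}}$. So the probability of the world returned by an approximation algorithm tells us whether there is a clique. Since $n=q^{O(1)}$ for fixed $\delta$, both claims follow.

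\medskip
(c) Take a graph with $\nu$ vertices, where $\nu$ is large. Put
\[
 g=\lfloor\tfrac14\log_3\nu\rfloor,\qquad q=3^g,\qquad \kappa=\lceil\nu/g\rceil,\qquad h=\lceil\sqrt\nu\,\rceil,\qquad\Lambda=2^{4h}+1.
\]
Divide the vertices into $\kappa$ groups of size $g$, adding isolated vertices if necessary. The variables are the groups, and their values are the 3-colorings of a group. A constraint allows the pairs of colorings that are proper on the union of its two groups. Use the wire program with $z(\ell)=\Lambda^\ell$. A broken wire now contributes at most $2/\Lambda$ to \eqref{wire}.

The choices that break only a few wires could still outweigh a solution, so we exclude them by a checksum. Take a prime $\pi$ with $\max(q,L)<\pi\le2\max(q,L)$, number the wires $e=1,\dots,L$, and let
\[
 \sigma=\sum_{e=1}^L(\ell_e-\ell'_e)\,(1,e,e^2,\dots,e^{h-1})\ \in\ \mathbb F_\pi^{\,h}.
\]
Any $h$ of these Vandermonde vectors are linearly independent. So a choice with $\sigma=0$ breaks either no wire or more than $h$ wires.

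The vector $\sigma$ is a sum of $M$ terms, the $i$-th of which depends only on $\tau_i$. Represent the $i$-th partial sum $\sigma_i$ by $\beta=h\lceil\log_2\pi\rceil$ new atoms, with $\sigma_0=0$. For every $\tau\in C_i$, every value of $\sigma_{i-1}$, and every bit that is $1$ in the resulting $\sigma_i$, add a rule that derives this bit from $u_i=\tau$ and the literals describing $\sigma_{i-1}$. The program remains plain. Adding the atoms of $\sigma_{i-1}$ and $\sigma_i$ to $B_i$ shows that its treewidth $k$ and its size $n$ satisfy
\[
 k\le\kappa+2\beta+4=O(\nu/\log\nu),\qquad n\le\bigl(\nu\,\Lambda^{q}\,2^\beta\bigr)^{O(1)}=2^{O(\nu^{3/4})}.
\]

Let $Q'$ be $Q$ together with the literals stating that $\sigma_M=0$. If the graph is 3-colorable, then $Z\mu(Q')\ge1$. Suppose that it is not. A choice is determined by the value of each variable in its first constraint, the set of broken wires, and the values at their later ends. So at most $q^\kappa(Lq)^j$ choices break exactly $j$ wires. For large $\nu$ we have $q^\kappa\le4^\nu$ and $2Lq/\Lambda\le2^{-3h}$. Therefore
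\[
 Z\mu(Q')\ \le\ q^\kappa\sum_{j>h}\Bigl(\frac{2Lq}{\Lambda}\Bigr)^j\ \le\ 4^\nu\cdot2\cdot2^{-3h^2}\ \le\ 2^{1-\nu}.
\]
An approximation within a factor $2$ separates the two cases. Since $k\log k=O(\nu)$ and $n=2^{o(\nu)}$, an algorithm with running time $2^{o(k\log k)}n^{O(1)}$ would decide 3-colorability in time $2^{o(\nu)}$.

\medskip
(d) We reduce from the NP-complete problem {\sc Partition}. We are given positive integers $d_1,\dots,d_m\le S$ with sum $2S$, and ask whether some of them add up to $S$. For $D\ge S$, let $\Pi_D$ have random Boolean attributes $x_1,\dots,x_m$, random attributes $c$ and $c'$ with the range $\{0,\dots,m\}$, and for $1\le i\le m$ the pr-atoms
\[
\begin{array}{ll}
 pr(c=i\mid x_i)=d_i/D, &\qquad pr(c=i\mid\no x_i)=0,\\
 pr(c'=i\mid\no x_i)=d_i/D, &\qquad pr(c'=i\mid x_i)=0.
\end{array}
\]
Deleting $c$ and $c'$ leaves a forest, so the treewidth is at most $3$. Only the value $0$ has a default probability. Let $A$ be the sum of the $d_i$ with $x_i$ true.

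For $D=4S$ the program is plain. The atoms $c=0$ and $c'=0$ have the probabilities $1-A/(4S)$ and $1-(2S-A)/(4S)$. Both are at least $1/2$, so $0$ is a most probable value of each attribute. They add up to $3/2$, so their product is at most $9/16$, with equality iff $A=S$. Hence a most probable world has the probability $2^{-m}\cdot9/16$ iff the instance has a solution. \qed

\section{Proof of Proposition \ref{prop:clip}}

Take the program $\Pi_D$ above with $D=S+1$. It is consistent, because a world with $x_1$ true, $x_2$ false, $c=1$ and $c'=2$ has positive weight. By \eqref{default}, a world with $c=0$ and $c'=0$ has positive weight iff $A\le S$ and $2S-A\le S$. So the query $c=0\wedge c'=0$ has positive probability iff the instance of {\sc Partition} has a solution. \qed

\end{document}
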